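# On the Near-Optimality of Shrinking Horizon MPC: A Short Proof under Smoothness and Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon control of a control-affine system with quadratic control cost and additive Wiener noise of amplitude $\epsilon$. Mohamed, Chakravorty, Goyal and Wang state that shrinking horizon Model Predictive Control (MPC) comes within $O(\epsilon^4)$ of the optimal cost when the data and the optimal feedback are smooth. We give a short proof, based on completing a square and comparing two trajectories driven by the same noise. It uses no expansion in $\epsilon$ and no stochastic Hamilton-Jacobi-Bellman equation. Under the original assumptions, it gives the bound up to two explicit tail terms. These are also $O(\epsilon^4)$ if the costs are nonnegative, the dynamics satisfy a growth condition, and the MPC cost has a bounded second moment. The original statement has no tail condition, and we show by example that one is needed.

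## I. INTRODUCTION

The subject of this paper is the controlled diffusion
$$dx=(f(x)+g(x)u)\,dt+\epsilon\,dw,$$
where $w$ is a Wiener process and $\epsilon>0$ is small. The goal is to minimize $\mathbb E[\int_0^T c(x_t,u_t)\,dt+c_T(x_T)]$ from a given state $x_0$, with $c(x,u)=l(x)+\frac12u^{\mathsf T}Ru$.

The optimal policy is characterized by a second order Hamilton-Jacobi-Bellman (HJB) equation, which can rarely be solved beyond a few dimensions. Shrinking horizon MPC (MPC-SH) avoids this equation. It plans to the final time as though there were no noise, tracks the plan with a linear feedback, and periodically plans again. The main theorem of Mohamed et al. [1, Theorem 1] is that this loses only $O(\epsilon^4)$ in expected cost.

Results of this kind go back to Fleming [2], who treated the deterministic optimal feedback in first passage problems by expanding the costs in the noise intensity; see also [3]. Parunandi and Chakravorty [4] deduced a third order bound for the linearized feedback. The argument of [1] discretizes time, expands the cost of a policy by a Volterra series, matches the equations for the first two coefficients, and identifies the MPC plans by the method of characteristics. Messerer et al. [5] prove a discrete-time counterpart, for bounded noise, by carrying three derivatives in the noise level through the dynamic programming recursion. Each of these fourth order arguments shows that two expansions begin with the same terms.

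**Contributions:** We prove the continuous-time result by comparing MPC-SH directly with an arbitrary control, one noise path at a time. No coefficient of either cost is computed, and an optimal stochastic policy need not be smooth or even exist. The proof covers every state dimension and every replanning interval, and uses three derivatives where [1] uses five.

The statement in [1] needs one correction. We give a polynomial problem that satisfies its assumptions, but in which MPC-SH has infinite cost for every $\epsilon>0$ because of rare large excursions. Accordingly, Theorem 1(a) proves the $O(\epsilon^4)$ bound under the assumptions of [1], with the contribution of such excursions displayed. Theorem 1(b) removes that contribution under nonnegativity, growth and moment conditions. That unbounded noise calls for an integrability condition was also noted in [5, Remark 2].

The ingredients are classical. Completing the square is the usual verification argument [6]. Verification with a limiting value function, localized near the optimal trajectory, is used for mean field control in [7]. Driving two systems by one noise is synchronous coupling. The stability of a quadratically growing minimum under Lipschitz perturbations is a basic principle of optimization [8, Sec. 4.4]. Our contribution is to combine these so that the expansions become unnecessary.

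Section II sets up the problem and explains the idea. Section III compares two arbitrary controls, and Section IV applies the comparison to MPC-SH. Section V gives examples. The routine proofs are in the Appendix.

## II. PRELIMINARIES

### A. Problem Formulation

The state $x\in\mathbb R^{n_x}$ starts at a fixed $x_0$ and evolves under the control $u\in\mathbb R^{n_u}$ according to
$$dx=(f(x)+g(x)u)\,dt+\epsilon\,dw,\tag{1}$$
where the Wiener process $w$ has covariance $Q$. The cost of a sample path and its mean are
$$\mathcal J=\int_0^Tc(x_t,u_t)\,dt+c_T(x_T),\qquad J^u=\mathbb E[\mathcal J].$$
We set $\mathcal J=+\infty$ if the state explodes. A control is *admissible* if it is progressively measurable, has square integrable paths, and has $\mathbb E|\mathcal J|<\infty$. This includes every feedback policy of finite cost. Let $J^*$ be the infimum of $J^u$ over admissible controls.

**Assumption 1** (A1). *Cost structure.* We have $c(x,u)=l(x)+\frac12|u|_R^2$, where $|u|_R^2=u^{\mathsf T}Ru$ and $R$ is symmetric positive definite.

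Superscripts $x$ denote derivatives in the state. The HJB equation of the noise-free problem is
$$\frac{\partial\phi}{\partial t}+\min_u\big\{c(x,u)+(\phi^x)^{\mathsf T}(f(x)+g(x)u)\big\}=0,\qquad\phi(T,\cdot)=c_T.\tag{2}$$
Its minimizing feedback and the resulting closed-loop drift are
$$u^d(t,x)=-R^{-1}g(x)^{\mathsf T}\phi^x(t,x),\qquad b(t,x)=f(x)+g(x)u^d(t,x).\tag{3}$$

**Assumption 2** (A2). *Smoothness.* The functions $f,g,l,c_T,u^d$ have $x$-derivatives up to order three, continuous in $(t,x)$.

**Assumption 3** (A3). *Deterministic solution.* Equation (2) has a $\mathcal C^1$ solution $\phi$, and $\dot x=b(t,x)$ can be solved up to time $T$ from every initial time and state.

In [1], the data and policies are taken to be $\mathcal C^5$, and the existence of closed-loop trajectories is a hypothesis of its Proposition 1. That paper also assumes a $\mathcal C^2$ solution of the stochastic HJB equation, which we do not need.

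### B. Heuristic Overview

For this overview only, ignore the unboundedness of the state space. Let $a$ be the $L^2$ distance, along a trajectory, between the applied control and the feedback $u^d$. Itô's formula gives
$$J^u=\phi(0,x_0)+\mathbb E\Big[\tfrac12a^2+\epsilon^2\int_0^Th(t,x_t)\,dt\Big],\qquad h=\tfrac12\operatorname{tr}(Q\phi^{xx}).$$
Departing from $u^d$ therefore costs $\frac12a^2$. The departure moves the trajectory by at most $Ca$, so it saves at most $C\epsilon^2a$ in the last term. The net saving $C\epsilon^2a-\frac12a^2$ is at most $\frac12C^2\epsilon^4$, whatever the control.

MPC-SH applies the linearization of $u^d$ at a point within $O(\epsilon)$ of the state. Hence it has $a=O(\epsilon^2)$, and its own departure costs only $O(\epsilon^4)$.

## III. A PATHWISE ANALYSIS OF FEEDBACK CONTROL

Assumptions A1–A3 are in force throughout Sections III and IV.

### A. An Exact Formula for the Cost of a Control

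The expression minimized in (2) is quadratic in $u$, with Hessian $R$ and minimizer $u^d$. Thus, for all $t,x,u$,
$$\frac{\partial\phi}{\partial t}+c(x,u)+(\phi^x)^{\mathsf T}(f(x)+g(x)u)=\tfrac12|u-u^d(t,x)|_R^2.\tag{4}$$
Integrating (4) without noise gives the following lemma, proved in the Appendix.

**Lemma 1.** *From every initial time and state, the noise-free problem has a unique optimal solution, given by $\dot{\bar x}_t=b(t,\bar x_t)$ and $\bar u_t=u^d(t,\bar x_t)$. Moreover, $\phi$ has $x$-derivatives up to order three, continuous in $(t,x)$.*

Let $x^*$ be the optimal noise-free trajectory from $x_0$, and let $\phi_0=\phi(0,x_0)$. Fix a closed ball $B$, centered at the origin, that contains every point within distance $1$ of this trajectory. On $[0,T]\times B$, the functions $b$ and $h=\frac12\operatorname{tr}(Q\phi^{xx})$ are bounded and uniformly Lipschitz in $x$. The letter $C$ denotes constants that may depend on the problem data, $x_0$ and $B$, but not on $\epsilon$, the control or the sample path.

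For a control $u$, let $\tau$ be the first time its state reaches $\partial B$, with $\tau=T$ if it never does. Define
$$v_t=u_t-u^d(t,x_t),\qquad a=\Big(\int_0^T|v_t|_R^2\,dt\Big)^{1/2},$$
$$N=\epsilon\int_0^\tau\phi^x(t,x_t)^{\mathsf T}dw_t,\qquad Y=\mathcal J-\phi_0-N.$$
An Itô integral over $[0,T]$ with integrand bounded by $k$ has mean zero and fourth moment at most $Ck^4$ [9, Theorem 3.3.28]. Hence
$$\mathbb E[Y]=J^u-\phi_0,\qquad\mathbb E[N^4]\le C\epsilon^4.\tag{5}$$

**Lemma 2.** *On the event $\{\tau=T\}$,*
$$Y=\tfrac12a^2+\epsilon^2\int_0^Th(t,x_t)\,dt.\tag{6}$$

*Proof:* By Itô's formula and (4),
$$c(x_t,u_t)\,dt+d\phi(t,x_t)=\big(\tfrac12|v_t|_R^2+\epsilon^2h(t,x_t)\big)dt+\epsilon(\phi^x)^{\mathsf T}dw_t.$$
Integrate up to $\tau$ and use $\phi(T,\cdot)=c_T$. ∎

### B. A Comparison Result for Two Controls

The next result is the main step. Quantities that belong to a second control $\hat u$ carry a hat.

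**Proposition 1.** *Let $u$ and $\hat u$ be any two controls applied to (1) with the same noise. On the event $\{\tau=\hat\tau=T\}$,*
$$\hat Y-Y\le\hat a^2+C\epsilon^4.$$

*Proof:* Write (1) as
$$dx=\big(b(t,x)+g(x)v\big)dt+\epsilon\,dw.\tag{7}$$
The noise cancels when the equations for $\hat x$ and $x$ are subtracted. Since both states remain in $B$,
$$|\hat x_t-x_t|\le C\int_0^t\big(|\hat x_s-x_s|+|\hat v_s|+|v_s|\big)ds.$$
The Gronwall and Cauchy-Schwarz inequalities give $\max_t|\hat x_t-x_t|\le C(\hat a+a)$. As $h$ is Lipschitz on $B$, (6) yields
$$\hat Y-Y\le\tfrac12\hat a^2-\tfrac12a^2+C\epsilon^2(\hat a+a)\le\hat a^2+C^2\epsilon^4.$$
The last step is $C\epsilon^2z\le\frac12z^2+\frac12C^2\epsilon^4$, applied to $z=a$ and $z=\hat a$. ∎

## IV. NEAR-OPTIMALITY OF SHRINKING HORIZON MPC

The bound in Proposition 1 does not involve the competing control $u$. It remains to estimate $\hat a$ for MPC-SH and to take expectations. The procedure of [1] is as follows.

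> **Algorithm 1: Shrinking Horizon MPC (MPC-SH).** Fix a replanning interval $\Delta\in(0,T]$. At each time $s=0,\Delta,2\Delta,\dots$ before $T$:
>
> 1. Solve the noise-free problem on $[s,T]$ from the observed state $\hat x_s$, obtaining the plan $(\bar x_t,\bar u_t)$.
> 2. Compute its linear feedback gain $K_t=\frac{\partial u^d}{\partial x}(t,\bar x_t)$.
> 3. Apply $\hat u_t=\bar u_t+K_t(\hat x_t-\bar x_t)$ until time $\min(s+\Delta,T)$.

We also allow $\Delta=0$, meaning continuous replanning: $\bar x_t=\hat x_t$ and $\hat u_t=u^d(t,\hat x_t)$. From now on, hats refer to MPC-SH. Its trajectory is determined by the path of $w$, so it can be run with the same noise as any competitor.

*Remark 1.* The gain can be computed from the plan alone. Let $H=c+p^{\mathsf T}(f+gu)$, and evaluate $p=\phi^x$, $P=\phi^{xx}$ and $A=(f+gu)^x$ along the plan. Differentiating (4) once and twice in $x$, and (3) once, gives
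$$\dot p+H^x=0,\qquad\dot P+A^{\mathsf T}P+PA+H^{xx}=K^{\mathsf T}RK,\qquad K=-R^{-1}(H^{ux}+g^{\mathsf T}P),$$
with $p_T=c_T^x(\bar x_T)$ and $P_T=c_T^{xx}(\bar x_T)$. These are the gain equations of [1, Proposition 4]. We do not use them below.

Let $W=\max_{t\le T}|w_t|$, which has finite moments of all orders. By Lemma 1, $\hat u_t$ is the first order Taylor polynomial of $u^d(t,\cdot)$ at $\bar x_t$, evaluated at $\hat x_t$. Bounding the remainder gives the next result, proved in the Appendix.

**Proposition 2.** *There are $\delta>0$ and $C$, independent of $\Delta$, such that on the event $\{\epsilon W\le\delta\}$,*
$$\hat\tau=T\qquad\text{and}\qquad\hat a\le C\epsilon^2W^2\le1.$$

Propositions 1 and 2 leave out two kinds of paths: those with large noise, and those on which the competitor reaches $\partial B$. With $z^+=\max(z,0)$, we record their effect in the *tail terms*
$$\hat D=(\hat{\mathcal J}-\phi_0)^+\,\mathbf 1_{\{\epsilon W>\delta\}},\qquad D=(\phi_0+2-\mathcal J)^+\,\mathbf 1_{\{\tau<T\}}.$$
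The first is the excess cost of MPC-SH on an exponentially unlikely event. The second vanishes unless the competitor reaches $\partial B$ cheaply. The following condition controls both.

**Assumption 4** (A4). *Tails.* There are constants $\kappa,\epsilon_1>0$ such that:

(i) $l\ge0$, $c_T\ge0$, and $x^{\mathsf T}(f(x)+g(x)u)\le\kappa(1+|x|^2)(1+c(x,u))$ for all $x,u$;

(ii) $\mathbb E[\hat{\mathcal J}^2]\le\kappa$ for all $\epsilon\le\epsilon_1$.

**Lemma 3.** *Under A1–A4, the ball $B$ can be chosen so that $\mathbb E[\hat D]+\mathbb E[D]\le C\epsilon^4$ for every admissible $u$ and all $\epsilon\le\min(1,\epsilon_1)$. Here $B$ and $C$ may depend on $\kappa$.*

The proof is in the Appendix. We can now prove the main result.

**Theorem 1** (*Near-optimality of MPC-SH*). *Assume A1–A3, and let $\hat u$ be the MPC-SH control with any $\Delta\in[0,T]$.*

*(a) For every choice of $B$, there are $C,\epsilon_0>0$, independent of $\Delta$, such that for all $\epsilon\le\epsilon_0$ and every admissible $u$,*
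$$J^{\hat u}-J^u\le C\epsilon^4+\mathbb E[\hat D]+\mathbb E[D].$$

*(b) If A4 also holds, then for all sufficiently small $\epsilon$,*
$$J^*\le J^{\hat u}\le J^*+C\epsilon^4.$$
*The constant and the threshold on $\epsilon$ depend on $\Delta$ only through $\kappa$ and $\epsilon_1$.*

*Proof:* We may assume $\mathbb E[\hat D]<\infty$. Choose $\epsilon_0$ so that $\epsilon_0^2T|h|\le\frac12$ on $[0,T]\times B$. If $\epsilon W\le\delta$, then $\hat Y\le1$ by (6) and Proposition 2. Otherwise $\hat Y\le\hat D+|\hat N|$. Since $|z|\le1+z^4$, we always have
$$\hat Y\le1+\hat D+\hat N^4.\tag{8}$$
We claim that, almost surely,
$$\hat Y-Y\le C\epsilon^4(1+W^4)+\hat N^4+N^4+\hat D+D.\tag{9}$$

- If $\tau=T$ and $\epsilon W\le\delta$, this follows from Propositions 1 and 2.
- If $\tau=T$ and $\epsilon W>\delta$, then $Y\ge-1$ by (6). Combine this with (8) and $2\le2(\epsilon W/\delta)^4$.
- If $\tau<T$, then $Y\ge2-D-|N|\ge1-D-N^4$. Combine this with (8).

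Taking expectations in (9) and using (5) proves (a). Under A4, the control $\hat u$ is admissible, so $J^*\le J^{\hat u}$. The upper bound in (b) follows from (a) and Lemma 3 on taking the infimum of $J^u$. ∎

The two corollaries in [1] follow, the first from Lemma 1 and the second by taking $\Delta=T$.

**Corollary 1.** *Under A1–A3, MPC-SH applies the optimal deterministic feedback $u^d(s,\hat x_s)$ at every replanning time $s$ before any explosion.*

**Corollary 2.** *Under A1–A3, and A4 for $\Delta=T$, the linear perturbation feedback about the initial plan, used without replanning, has cost at most $J^*+O(\epsilon^4)$.*

*Remark 2. Relation to the original statement.* The tail terms do not appear in [1] because the proof of its Proposition 1 passes the limit $\epsilon\to0$ through the expectation of a Taylor remainder. That proposition is then applied to the optimal policy as well as the deterministic one. Large excursions are thus treated as negligible for both.

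Part (a) shows that nothing more is needed. Let $u$ be optimal, and suppose that the events $\{\epsilon W>\delta\}$ and $\{\tau<T\}$ contribute $O(\epsilon^4)$ to the means of $1+|\hat{\mathcal J}|$ and $1+|\mathcal J|$, respectively. Then (a) gives $J^{\hat u}-J^*\le C\epsilon^4$ without A4. The purpose of A4 is to give a sufficient condition that does not refer to the unknown optimal policy. We do not claim that it is necessary.

## V. EXAMPLES

### A. Problems that Satisfy the Tail Assumption

Assume A1–A3. Suppose that $l$ and $c_T$ are nonnegative with polynomial growth, $f$ has linear growth, and $g$ and $\partial u^d/\partial x$ are bounded. Then A4 holds with constants independent of $\Delta$.

Indeed, (i) follows from $x^{\mathsf T}(f+gu)\le C(1+|x|^2)(1+|u|^2)$. For (ii), note that $u^d$ and $b$ have linear growth, so a plan made at time $s$ satisfies $|\bar x_t|\le C(1+|\hat x_s|)$. Hence $|\hat u_t|\le C(1+\max_{r\le t}|\hat x_r|)$, and Gronwall's inequality gives $\max_t|\hat x_t|\le C(1+\epsilon W)$. For $\epsilon\le1$, the cost $\hat{\mathcal J}$ is therefore bounded by a fixed polynomial in $W$.

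This class contains the scalar nonlinear test problem of [1], where $f=-\cos x$, $g=R=1$, $l=50x^2$ and $c_T=250x^2$. The characteristics of (2) solve
$$\ddot x=100x-\sin x\cos x,\qquad\dot x_T=-\cos x_T-500x_T.$$
The derivative $y=\partial x_t/\partial x_T$ solves $\ddot y=(100-\cos2x)y$, with $y_T=1$ and $\dot y_T=\sin x_T-500<0$. Thus $y\ge1$ and $|\dot y|\le C$ on $[0,T]$. Each map $x_T\mapsto x_t$ is then a diffeomorphism of $\mathbb R$, so the characteristics define a smooth $\phi$ and A2–A3 hold. Finally, $\partial u^d/\partial x=\dot y/y-\sin x$ is bounded.

### B. Failure without a Tail Assumption

Consider the scalar problem with $Q=R=1$, $x_0=0$, and
$$dx=(x^3+2xu)\,dt+\epsilon\,dw,\qquad l(x)=x^4,\qquad c_T(x)=\tfrac12x^2.$$
Here $\phi=\frac12x^2$ solves (2), with $u^d=-2x^2$ and $b=-3x^3$. The stochastic HJB equation adds $\frac{\epsilon^2}{2}$ times the second derivative to the left side of (2), and it has the solution $\frac12x^2+\frac12\epsilon^2(T-t)$. All the assumptions of [1] hold, and so does A4(i).

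Every admissible control has $\mathbb E\int_0^Tx_t^4\,dt<\infty$, so $\int_0^Tx_t\,dw_t$ has mean zero. The computation in Lemma 2 then gives $J^u=\frac12\epsilon^2T+\frac12\mathbb E[a^2]$. The feedback $u^d$ has a dissipative closed loop and is admissible. Hence $J^*=\frac12\epsilon^2T$.

Now fix any $\Delta\in(0,T]$ and $\epsilon>0$. The first plan has $\bar x=\bar u=K=0$, so MPC-SH applies no control before time $\Delta$. On that interval, $y=\hat x-\epsilon w$ solves $\dot y=(y+\epsilon w)^3$ with $y_0=0$.

Choose $\eta>0$ with $8\eta^2\Delta<1$, and choose $L>\eta+\Delta^{-1/2}$. With positive probability,
$$\epsilon w>-\eta\ \text{ on }[0,\Delta/2]\qquad\text{and}\qquad\epsilon w>L\ \text{ on }[\Delta/2,\Delta],$$
since these conditions define a nonempty open set of paths. Consider such a path.

On the first half of the interval, $\dot y\ge-8\eta^3$ as long as $y\ge-\eta$, so $y$ stays above $-\eta$ while it exists. If it has not already blown up, then on the second half $z=y+L$ satisfies $\dot z\ge z^3$ and starts above $\Delta^{-1/2}$. In either case $y$ reaches $+\infty$ before time $\Delta$. Since $y_t\le\int_0^t(1+\hat x_s^4)\,ds$, the running cost diverges too. Therefore
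$$J^{\hat u}=+\infty\qquad\text{while}\qquad J^*=\tfrac12\epsilon^2T.$$
The term $\mathbb E[\hat D]$ cannot be omitted from Theorem 1(a), nor A4(ii) from Theorem 1(b).

## VI. CONCLUSION

For smooth problems with negligible tails, the fourth order near-optimality of MPC-SH follows from one comparison. A departure from the deterministic feedback has a quadratic price, while its benefit is at most linear and carries a factor $\epsilon^2$. The error from linearizing that feedback between replanning times is a departure of size $O(\epsilon^2)$, so the same comparison covers it. The proof relies on a smooth deterministic value function, and we have not treated constraints or partial observations.

## APPENDIX: DETAILED PROOFS

**Proof of Lemma 1.** Integrate (4) along any noise-free trajectory on $[s,T]$ that starts at $x$ and has a square integrable control. Its cost equals
$$\phi(s,x)+\tfrac12\int_s^T|u_t-u^d(t,x_t)|_R^2\,dt.$$
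The integral vanishes exactly when $u_t=u^d(t,x_t)$ almost everywhere. The corresponding trajectory $\bar x$ exists by A3, and is unique because $b$ is locally Lipschitz in $x$. This proves the first claim and shows that
$$\phi(s,x)=\int_s^Tc\big(\bar x_t,u^d(t,\bar x_t)\big)\,dt+c_T(\bar x_T).\tag{10}$$
If a vector field has jointly continuous $x$-derivatives up to order $m$, its solutions have jointly continuous derivatives up to order $m$ in the initial state [10, Ch. V, Theorem 4.1]. By A2, this applies to $b$ with $m=3$. Differentiating (10) proves the second claim. ∎

**Proof of Proposition 2.** Let $\bar x_t$ denote the plan in force at time $t$. It is right-continuous, and it jumps only at replanning times, when it is reset to $\hat x_t$. Let $\sigma$ be the first time that $|\hat x_t-x_t^*|\ge1$ or $|\bar x_t-x_t^*|\ge1$, with $\sigma=T$ if there is none. For $t<\sigma$, both points lie in $B$ and are at most $2$ apart. Taylor's theorem gives
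$$|\hat v_t|\le C|\hat x_t-\bar x_t|^2\le2C|\hat x_t-\bar x_t|.\tag{11}$$
Let $s\le t$ be the latest replanning time, with $s=t$ if $\Delta=0$. Subtract $\dot{\bar x}=b(t,\bar x)$ from (7), and use $\bar x_s=\hat x_s$ and (11):
$$|\hat x_t-\bar x_t|\le C\int_s^t|\hat x_r-\bar x_r|\,dr+2\epsilon W.$$
By Gronwall's inequality, and then (11) again,
$$|\hat x_t-\bar x_t|\le C\epsilon W,\qquad|\hat v_t|\le C\epsilon^2W^2.\tag{12}$$
Next subtract $\dot x^*=b(t,x^*)$ from (7) on $[0,t]$. Gronwall's inequality and (12) give
$$|\hat x_t-x_t^*|\le C(\epsilon W+\epsilon^2W^2).\tag{13}$$
None of these constants depends on $\Delta$.

Choose $\delta$ so small that, when $\epsilon W\le\delta$, (12) and (13) keep both $\hat x_t$ and $\bar x_t$ within $\frac12$ of $x_t^*$ for all $t<\sigma$. The same then holds at $\sigma$, since $\hat x$ is continuous and $\bar x_\sigma$ is either its own left limit or $\hat x_\sigma$. Right-continuity forces $\sigma=T$, and so $\hat\tau=T$. Integrating (12) gives $\hat a\le C\epsilon^2W^2$. Decreasing $\delta$ if necessary makes this bound at most $1$. ∎

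**Proof of Lemma 3.** The costs are nonnegative, so $\phi_0\ge0$ and $\hat D\le\hat{\mathcal J}\,(\epsilon W/\delta)^4$. By Cauchy-Schwarz and A4(ii),
$$\mathbb E[\hat D]\le\delta^{-4}\big(\kappa\,\mathbb E[W^8]\big)^{1/2}\epsilon^4.$$
For the other term, let $V(x)=\log(1+|x|^2)$, so that $|V^x|\le1$ and $V^{xx}\preceq2I$. For $\epsilon\le1$, Itô's formula and A4(i) give
$$V(x_\tau)\le V(x_0)+T\operatorname{tr}Q+2\kappa(T+\mathcal J)+M,\qquad M=\epsilon\int_0^\tau(V^x)^{\mathsf T}dw.$$
Choose $B$ so large that, on its boundary,
$$V\ge V(x_0)+T\operatorname{tr}Q+2\kappa(T+\phi_0+2)+1.$$
If $D>0$, then $x_\tau\in\partial B$ and $\mathcal J<\phi_0+2$, which forces $M\ge1$. Since $D\le\phi_0+2$ always, we get $D\le(\phi_0+2)M^4$. As in (5), $\mathbb E[M^4]\le C\epsilon^4$, uniformly in $u$. ∎
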